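# One Model per Round: What Ensembles Are Worth in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many models an active learner has to train, when a training run returns one draw from the posterior. Our algorithm trains a single model per round and runs multiplicative weights over the pool, rewarding the points whose predictions changed on retraining. With $O(k(\Gamma+\log n))$ labels it matches, up to any fixed additive error, the risk of every adaptive policy that uses $k$ labels. Here $n$ is the pool size and $\Gamma$ bounds the information that labels carry about the target. The competitor may use an infinite ensemble and follows its own trajectory. The guarantee holds for every prior and bounded loss, with persistent noise and batches, and needs no assumption on drift.

We then determine the worst-case value of a larger ensemble. Consider noiseless classes of $2^H$ hypotheses that can be learned with $k$ labels. Under conditions on $n$ and $H$ that are independent of $m$, the optimal label complexity with $m$ models per round is
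$$\Theta\left(k+\frac{kH}{\log(km)}\right)\qquad\text{for every } m\ge1 .$$
Thus *one model per round is within a constant factor of every ensemble of polynomial size*. The lower bound is unconditional and allows arbitrary lookahead.

## 1 Introduction

Active learning pays for two resources, labels and training runs. Successful acquisition rules such as ensemble disagreement [2] and BALD [3] spend the second to save the first: they estimate, from many models, how uncertain each unlabeled point is. When one training run is already expensive, it matters whether this exchange is necessary.

Guarantees relative to the optimal policy have mostly treated models as free. Greedy splitting is logarithmically competitive given the exact posterior [4, 5], and its counterparts for noisy labels work with an explicit list of hypotheses [6, 7]. Sampling versions estimate scores accurately before each query [8, 9, 11], or enumerate most of the posterior mass [10]. Query by Committee draws only two models per candidate point, but its guarantee assumes a lower bound on the information gain of its queries [12].

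Baykal, Liebenwein, Gal, Feldman and Rus [1] proposed a way around this cost. They treat unlabeled points as sleeping experts, train one model per round, and minimize regret against an infinitely large ensemble. Their theorem bounds the loss in informativeness along the learner's own trajectory, and it is useful when the expected scores drift slowly. It does not bound the error of the final model or the number of labels. It therefore leaves open the question behind the proposal: *can one model per round learn as well as an ensemble?*

This paper answers that question in the Bayesian model of training. Specifically, we:

1. Give a single-model algorithm whose risk is competitive with that of every adaptive policy, with noise and batches (Theorem 5).
2. Determine the optimal worst-case label complexity for every ensemble size up to a constant factor, and show that one model per round matches all polynomial sizes (Theorem 8).
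3. Show that the total number of training runs is nearly optimal (Theorem 9), and that committees with no memory of earlier rounds can need exponentially more labels (Theorem 1).

All proofs are in the appendix.

## 2 Background & Problem Formulation

The pool is $[n]$, with $n\ge2$, and the label set is finite. A model $\theta$ gives a distribution $f_\theta(x)$ over labels at each point $x$. A target $\theta^*$ is drawn from a prior $\pi$ on a standard Borel space. Given $\theta^*$, the labels $Y_x\sim f_{\theta^*}(x)$ are independent. Each is drawn once, so noise cannot be removed by repeating a query.

Our learners do not know $\pi$. They can only call $\mathrm{Train}(\sigma)$ on a partial labeling $\sigma$. The call returns an independent draw from the posterior given $\sigma$, or $\bot$ if $\sigma$ has probability zero. The algorithms train only on labels they have observed. The lower bounds in Sec. 5 also permit training on invented labels.

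A *$k$-label policy* is any adaptive, possibly randomized procedure that queries at most $k$ labels and outputs an action. It may know $\pi$ and use unlimited computation. This includes the infinite ensemble with any measure of informativeness. Let $\Gamma_L$ be the supremum, over $L$-label policies, of the mutual information in nats between $\theta^*$ and what the policy sees. It is at most the entropy of $\pi$. For noiseless binary classes of VC dimension $d$ it is at most $d\ln(en/d)$.

We write $\log$ for $\log_2$. The squared Hellinger distance is
$$\mathrm{He}(P,Q)=\tfrac12\big\|\sqrt P-\sqrt Q\big\|_2^2\in[0,1].$$

**Noiseless instances.** Let $\mathcal C(k,H,n)$ consist of the nonempty classes $V\subseteq\{0,1\}^n$ with $|V|\le2^H$ whose members can be identified by a decision tree of depth at most $k$. The prior is uniform on $V$, so $\mathrm{Train}$ returns a uniformly random consistent hypothesis. The task is to output the target $h^*$. The learner knows $k,H,n$, but not $V$.

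### 2.1 Committees Without Memory

A *committee rule of size $m$* trains $m$ models on the current labels in each round and selects one unlabeled point. Two unlabeled points with the same list of $m$ predictions must be equally likely to be selected. Examples are greedy selection by variation ratio, entropy or BALD with random tie-breaking, and sampling in proportion to these scores.

**Theorem 1 (Committee Rules).** *For all $k\ge4$ and $m\ge1$ there is an instance in $\mathcal C(k,k,n)$ with $\log n=O(mk)$ on which every committee rule of size $m$ needs more than $2^k/(4m)$ labels to succeed with probability $1/2$.*

Our algorithms solve this instance with $O(mk^2)$ labels and one model per round. They do so by carrying evidence about each point from round to round.

### 2.2 From Dynamic Regret to Policy Regret

We compare the learner with what a policy $\mathcal A$ would have achieved on its own. For a loss $\ell\in[0,1]$, the *risk* of a procedure with output $a$ is $\mathbb E\,\ell(\theta^*,a)$.

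Suppose the learner has trained $\theta_1,\dots,\theta_T$. The *replay* $\hat{\mathcal A}$ of $\mathcal A$ picks a round $\tau\in[T]$ uniformly and keeps the labels known after that round. It fills in all other labels independently from $f_{\theta_\tau}$ and runs $\mathcal A$ on the result. A replay costs no further labels or training runs. Its risk is also an upper bound on the Bayes risk given the learner's data.

## 3 Method

### 3.1 Background

We keep the sleeping experts formulation of [1] and use the Prod update [13] with learning rate one. We skip an update when it would add too much weight, as in Clarkson's reweighting algorithm [14]. The score is the change in a prediction between consecutive rounds, which Huang et al. [15] used greedily in a different metric.

Online learning over queries also appears in pure exploration bandits [16]. The closest such method is that of Li, Jamieson and Jain [17]. It feeds exponential weights one truncated Gaussian sample per round and is asymptotically optimal for linear best-arm identification.

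### 3.2 ChurnProd

> **Algorithm 1: ChurnProd** (batch size $b$)
>
> Set $U_0=[n]$, $w_0\equiv1$ and $\theta_0=\mathrm{Train}(\emptyset)$. For $t=1,\dots,T$:
>
> 1. Let $p_t$ be the distribution on $U_{t-1}$ proportional to $w_{t-1}$.
> 2. Draw $b$ points independently from $p_t$. Label the set $S_t$ of points drawn, and put $U_t=U_{t-1}\setminus S_t$.
> 3. Train $\theta_t$ on all labels so far.
> 4. Set $g_{t,x}=\mathrm{He}\big(f_{\theta_{t-1}}(x),f_{\theta_t}(x)\big)\,\mathbf 1\{x\in U_t\}$ and $Z_t=\langle p_t,g_t\rangle$.
> 5. If $Z_t\le1/b$, set $w_{t,x}=w_{t-1,x}(1+g_{t,x})$ for all $x$. Otherwise set $w_t=w_{t-1}$.

If the pool is exhausted, later batches are empty and $Z_t=0$. A round costs one training run and one pass over the pool. For $b=1$ the test in Line 5 always succeeds and there is nothing to tune.

### 3.3 A Variant for Noiseless Labels

The next algorithm saves a further factor of $\log k$ in the information term, which is needed for the tight result.

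> **Algorithm 2: PairProd** (depth $k\ge2$)
>
> Set $w\equiv1$ on $[n]$. In each step:
>
> 1. Let $p\propto w$. Train $h$ and $h'$ on the labels known at the start of the step.
> 2. Let $D=\{x:h(x)\ne h'(x)\}$ and $Z=p(D)$.
> 3. Query $x\sim p$. If $D\ne\emptyset$, also query $x'\sim p(\cdot\mid D)$.
> 4. If $Z\le k^{-1/2}$, double the weights on $D$.

Since $h'$ can be trained after $x$ is queried, a step consists of two rounds with one model each.

## 4 Analysis

The most informative point can change in every round, which suggests that dynamic regret is needed. Our main observation is that static regret suffices. Let $S^*$ be the set of points that the competitor *would* query if it were run on the true labels. This set is hidden from the learner, but it is fixed in time. As long as the learner cannot predict the competitor's run, its models keep disagreeing on $S^*$, and the weights on $S^*$ grow. The total weight, however, grows only when the learner gains information.

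### 4.1 Policy Regret

Three lemmas make this precise. The first holds for every sequence of models.

**Lemma 2 (Static Regret).** *Let $b\le k$. On every run of Alg. 1, every set $S$ of at most $k$ points satisfies*
$$\sum_{t=1}^T\min\Big\{1,\sum_{x\in S}g_{t,x}\Big\}\le\frac{k}{\ln2}\Big(\ln n+\frac1b\sum_{t=1}^T\min\{1,bZ_t\}\Big).$$

**Lemma 3 (Information Budget).** *Alg. 1 satisfies $\mathbb E\sum_{t=1}^T\min\{1,bZ_t\}\le8\,\Gamma_{bT}$.*

Charging a posterior sampling method to an information budget is an idea of Russo and Van Roy [18]. The last lemma is a chain rule for the Hellinger distance. The usual rule [19] measures the disagreement of two models along the path of one of them. We need to measure it along the path of a third model, the target.

**Lemma 4 (Three Models).** *Fix a decision tree that never repeats a query. For $i\in\{1,2,3\}$, let $Q_i$ be the law of its path when the labels are independent with laws $P_i(\cdot\mid x)$. For $\{i,j,l\}=\{1,2,3\}$, let $G_l$ be the sum of $\mathrm{He}(P_i(\cdot\mid x),P_j(\cdot\mid x))$ over the points $x$ on the path. Then*
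$$\sum_{i<j}\mathrm{He}(Q_i,Q_j)\le\frac{81}{2}\sum_{l=1}^3\mathbb E_{Q_l}\min\{1,G_l\}.$$

**Theorem 5 (Policy Regret).** *Run Alg. 1 for $T$ rounds. For every $k\ge b$ and every $k$-label policy $\mathcal A$, the joint laws of $(\theta^*,\text{output})$ under $\mathcal A$ and under its replay $\hat{\mathcal A}$ are within squared Hellinger distance*
$$\varepsilon=234\,\frac{k\,(8\Gamma_{bT}+b\ln n)}{bT}.$$
*Consequently, for every loss with values in $[0,1]$,*
$$\sqrt{\mathrm{Risk}(\hat{\mathcal A})}\le\sqrt{\mathrm{Risk}(\mathcal A)}+\sqrt{2\varepsilon}.$$

The same run serves all competitors and all losses. The cost of searching the pool is added to the information term, and does not multiply it. Batches do not require the condition $p_{t,x}\le1/b$ assumed in [1].

The theorem also controls the last trained model. Let $\rho$ be any measurable pseudometric on models, such as disagreement on the test distribution.

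**Corollary 6 (Labels and Training Runs).** *Suppose $\Gamma_L\le\Gamma$ for all $L$, where $\Gamma>0$. Suppose some $k$-label policy finds a model within $\rho$-distance $\alpha$ of $\theta^*$ with probability at least $1-\delta$. Take $b=\min\{k,\lceil\Gamma/\ln n\rceil\}$. Then Alg. 1 achieves $\Pr[\rho(\theta_T,\theta^*)>2\alpha]\le8\delta$ using*
$$O\big(k(\Gamma+\log n)/\delta\big)\text{ labels}\quad\text{and}\quad O\big((k\log n+\Gamma)/\delta\big)\text{ training runs in total}.$$

### 4.2 Noiseless Labels

**Theorem 7 (PairProd).** *Let $V\in\mathcal C(k,H,n)$.*

*(a) The model $h$ trained in step $R$ of Alg. 2 satisfies*
$$\Pr[h\ne h^*]\le\frac{3k}{2R}\Big(\log n+\frac{17H}{\log k}\Big).$$

*(b) Suppose the weights are reset every $\lceil72k\log n\rceil$ steps. Then, for every fixed target in $V$, the target is the only consistent hypothesis after $O(k\lceil H\rceil\log n)$ labels in expectation.*

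Part (b) makes no probabilistic assumption about the target.

## 5 Results on Ensemble Size

### 5.1 Setup

We now allow a learner to call $\mathrm{Train}$ up to $m$ times before each query and before its output. It may train on any partial labelings, remember every model, and compute without limit. Let $L_m(k,H,n)$ be the smallest label budget with which such a learner succeeds with probability at least $2/3$ on every instance in $\mathcal C(k,H,n)$.

### 5.2 Labels Versus Models

**Theorem 8 (Value of an Ensemble).** *Let $k$ be larger than an absolute constant, let $n\ge k^4$, and let $\log k\,\log n\le H\le k$. Then for every $m\ge1$,*
$$L_m(k,H,n)=\Theta\left(k+\frac{kH}{\log(km)}\right),$$
*with absolute implied constants.*

The condition $H\le k$ loses nothing, since a tree of depth $k$ has at most $2^k$ leaves. Increasing the ensemble from one model to $k^{100}$ models saves only a constant factor in the worst case. A constant competitive ratio requires $km=2^{\Omega(H)}$.

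The next result shows that the $k\log n$ training runs in Corollary 6 are needed, up to a factor logarithmic in the label budget.

**Theorem 9 (Training Runs).** *Let $12\le k\le L\le n^{1/4}$. There is a family of noiseless priors with $\Gamma_L\le\ln(ekL)$, and a task that a $k$-label policy solves without error for each prior, with the following property. Any learner that uses $L$ labels and succeeds with probability $2/3$ on every prior in the family needs a budget of $\Omega(k\log n/\log L)$ training runs.*

### 5.3 Comparison to Existing Guarantees

The order $kH/\log k$ was known for learners with complete access to the class [21]. Li, Liang and Mussmann [5] showed that it is tight for greedy splitting with the exact posterior, where $k$ is the optimal average depth and no error is allowed. At constant confidence, Theorem 8 attains this order with one sample per round. It also shows that no method improves on it with polynomially many samples.

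Among general sampling methods, Tosh and Hsu [9], improving on [8], draw $\tilde O(1/(\alpha\beta))$ models *per query*, for target error $\alpha$ and average splitting index $\beta$. Alg. 1 draws one model *per batch*. To our knowledge, Theorem 5 is the first guarantee against the optimal policy for arbitrary priors with a bounded number of samples per round. The results of [7, 11] handle worst-case targets under noise, which ours do not.

## 6 Conclusion

The low-regret approach proposed in [1] can replace an ensemble in a strong sense. When training samples the posterior, a multiplicative update on the changes between consecutive models is competitive with every adaptive policy. For noiseless identification, the ensemble size $m$ affects the worst-case label complexity only through $\log(km)$, whereas discarding the history of the scores can be exponentially costly.

## A Analysis

For Alg. 1, let $\mathcal G_t$ contain everything seen or drawn up to and including the labels of round $t$. It contains $\theta_{t-1}$ but not $\theta_t$, and $\mathcal G_0$ is trivial. Let $\pi_t$ be the posterior given these labels.

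The algorithm's choices depend only on observed labels and independent randomness. Hence, given $\mathcal G_t$, the models $\theta^*$ and $\theta_t$ are independent with law $\pi_t$. Given these two models as well, the labels on $U_t$ are independent with laws $f_{\theta^*}(x)$.

### A.1 Proof of Lemma 2

Call round $t$ *light* if $Z_t\le1/b$, and let $W_t=\sum_{x\in U_t}w_{t,x}$. Then $W_t\le W_{t-1}(1+Z_t)$ in light rounds and $W_t\le W_{t-1}$ otherwise.

The weight of a point stops changing when it is labeled, so $w_{T,x}\le\max_tW_t$. Since $\ln(1+g)\ge g\ln2$ on $[0,1]$,
$$\ln2\sum_{t\text{ light}}g_{t,x}\le\ln w_{T,x}\le\ln n+\sum_{t\text{ light}}Z_t .$$
Summing over $x\in S$ accounts for the light rounds. Any other round adds at most $1$ to the left side of the lemma and adds $k/(b\ln2)\ge1$ to the right side. ∎

### A.2 Proof of Lemma 3

Fix two models $\theta,\theta'$ and put $g(x)=\mathrm{He}(f_\theta(x),f_{\theta'}(x))$. The squared Hellinger distance between their label laws on a set $S$ is
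$$F(S)=1-\prod_{x\in S}(1-g(x)).$$
This function is monotone and subadditive. Let $\Phi_{\theta,\theta'}(p)=\mathbb E F(S)$, where $S$ is the set of $b$ independent draws from $p$. We use three facts.

*(i) If $Z=\sum_{x\notin S}p(x)g(x)$, then $\mathbb E\min\{1,bZ\}\le2\Phi_{\theta,\theta'}(p)$.*

Given the set $A$ drawn so far, the next draw increases $F$ in expectation by $(1-F(A))\sum_{x\notin A}p(x)g(x)$. This quantity is nonincreasing in $A$, so $\mathbb EF(S)\ge b\,\mathbb E[(1-F(S))Z]$. Now use $\min\{1,bZ\}\le F(S)+(1-F(S))\,bZ$.

*(ii) If $p\ge p'/2$ pointwise, then $\Phi_{\theta,\theta'}(p')\le2\Phi_{\theta,\theta'}(p)$.*

Write $p=(p'+p'')/2$ for a distribution $p''$. Color $b$ draws from $p'$ red or blue by fair coins. Subadditivity and symmetry give $\Phi_{\theta,\theta'}(p')\le2\,\mathbb EF(\text{red})$. Replacing the blue draws by draws from $p''$ gives a batch from $p$ that contains the red ones.

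*(iii) If $\theta,\theta'$ are i.i.d. and $S$ is fixed, then $\mathbb EF(S)\le I(\theta;Y_S)$, where $Y_S$ is generated by $\theta$.*

Let $P_\theta$ be the law of $Y_S$ and let $\bar P=\mathbb EP_\theta$. The variance of a random vector is at most its mean squared distance to any fixed vector. Therefore
$$\tfrac12\mathbb E\big\|\sqrt{P_\theta}-\sqrt{P_{\theta'}}\big\|^2\le\mathbb E\big\|\sqrt{P_\theta}-\sqrt{\bar P}\big\|^2\le\mathbb E\,\mathrm{KL}(P_\theta\|\bar P)=I(\theta;Y_S).$$

Now condition on $\mathcal G_{t-1}$, and assume $U_{t-1}\ne\emptyset$. Given $(\theta_{t-1},S_t)$, the model $\theta_t$ has the same law as $\theta^*$, namely $\pi_{t-1}$. So $\theta_t$ is independent of $(\theta_{t-1},S_t)$.

The distribution $p_t$ does depend on $\theta_{t-1}$. To remove this dependence, let $\bar p_t$ be proportional to $w_{t-2}$ on $U_{t-1}$, with $w_{-1}=w_0$. It is determined by $\mathcal G_{t-1}$ and satisfies $\bar p_t/2\le p_t\le2\bar p_t$. For fresh independent $\theta,\theta'\sim\pi_{t-1}$, facts (i) and (ii) give
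$$
\begin{aligned}
\mathbb E\min\{1,bZ_t\}&\le2\,\mathbb E\,\Phi_{\theta_{t-1},\theta_t}(p_t)\le4\,\mathbb E\,\Phi_{\theta_{t-1},\theta_t}(\bar p_t)\\
&=4\,\mathbb E\,\Phi_{\theta,\theta'}(\bar p_t)\le8\,\mathbb E\,\Phi_{\theta,\theta'}(p_t).
\end{aligned}
$$
Average over $\mathcal G_{t-1}$. By (iii), the result is at most $8\,I(\theta^*;Y_{S_t}\mid\mathcal G_{t-1},\theta_{t-1},S_t)$. By the chain rule these mutual informations sum to $I(\theta^*;\mathcal G_T)$. This is at most $\Gamma_{bT}$, because Alg. 1 is a $bT$-label policy. ∎

### A.3 Proof of Lemma 4

Let $Q_i(v)$ be the probability of reaching node $v$. Let $\mu(v)$ be the harmonic mean of $Q_1(v),Q_2(v),Q_3(v)$, taken to be zero if one of them is zero. Then $\mu(\text{root})=1$ and $\mu(v)\le3Q_l(v)$ for every $l$.

For an internal node $v$ with query $x_v$ and children $vy$, define the *leak* $c(v)=\mu(v)-\sum_y\mu(vy)$. We bound the total leak from both sides.

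**Lower bound.** The harmonic mean is at most the power mean of order $1/2$. Hence
$$\sum_vc(v)=1-\sum_{\text{leaves}}\mu\ge\sum_{\text{leaves}}\Big[\tfrac13\sum_iQ_i-\Big(\tfrac13\sum_i\sqrt{Q_i}\Big)^2\Big]=\frac29\sum_{i<j}\mathrm{He}(Q_i,Q_j).\tag{1}$$

**One node.** Let $g_l(v)$ be the contribution of $x_v$ to $G_l$. We claim
$$0\le c(v)\le2\mu(v)\sum_lg_l(v).\tag{2}$$
This is clear if $\mu(v)=0$. Otherwise the numbers $\lambda_i=\mu(v)/(3Q_i(v))$ sum to one. Let $A_y$ and $B_y$ be the $\lambda$-weighted arithmetic and harmonic means of the three numbers $P_i(y\mid x_v)$. Then $\mu(vy)=\mu(v)B_y$ and $\sum_yA_y=1$. So $c(v)=\mu(v)\sum_y(A_y-B_y)\ge0$.

Let $a$ and $a'$ be the smallest and largest of the three numbers. The Shisha–Mond inequality [20] states that $A_y-B_y\le(\sqrt{a'}-\sqrt a)^2$. It is immediate for $a=0$. For $a>0$, average the inequality $u+aa'/u\le a+a'$, valid on $[a,a']$, and use $B_y+aa'/B_y\ge2\sqrt{aa'}$. Finally,
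$$(\sqrt{a'}-\sqrt a)^2\le\sum_{i<j}\Big(\sqrt{P_i(y\mid x_v)}-\sqrt{P_j(y\mid x_v)}\Big)^2 .$$
Summing over $y$ proves (2).

**Upper bound.** Call an internal node $v$ *early* if, for all three $l$, the sum of $g_l$ from the root through $v$ is at most $1$. By (2), the early nodes leak at most
$$6\sum_l\sum_{v\text{ early}}Q_l(v)g_l(v)\le6\sum_l\mathbb E_{Q_l}\min\{1,G_l\}.$$
The other nodes leak at most $\sum_v\mu(v)$, where $v$ ranges over the topmost internal nodes that are not early. Each such $v$ has an index $l$ for which $G_l>1$ on every path through $v$. No path contains two of these nodes. Their total is therefore at most $3\sum_lQ_l(G_l>1)$.

The total leak is thus at most $9\sum_l\mathbb E_{Q_l}\min\{1,G_l\}$. Comparing with (1) finishes the proof. ∎

### A.4 Proofs of Theorem 5 and Corollary 6

Fix the random seed of $\mathcal A$, so that it is a decision tree, and remove repeated queries. Let $S^*$ be the set it queries on the true labels.

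Fix $t$ and condition on $\mathcal G_t$. Let $Q_\theta$ be the law of the tree's path when known labels are kept and those on $U_t$ are drawn from $f_\theta$. Given $\theta^*$ and $\theta_t$, the true path has law $Q_{\theta^*}$ and the path replayed at round $t$ has law $Q_{\theta_t}$.

Take fresh independent $\theta',\theta''\sim\pi_t$. Apply Lemma 4 to the i.i.d. triple $(\theta',\theta'',\theta^*)$, with point masses at the known labels. By symmetry,
$$\mathbb E\,\mathrm{He}(Q_{\theta^*},Q_{\theta_t})\le\frac{81}2\,\mathbb E\min\Big\{1,\sum_{x\in S^*\cap U_t}\mathrm{He}\big(f_{\theta'}(x),f_{\theta''}(x)\big)\Big\}.$$
At each point, the triangle inequality gives
$$\mathrm{He}(f_{\theta'},f_{\theta''})\le2\,\mathrm{He}(f_{\theta_{t-1}},f_{\theta'})+2\,\mathrm{He}(f_{\theta_{t-1}},f_{\theta''}).$$
Each of $\theta',\theta''$ has the same joint law with $(\mathcal G_t,S^*)$ as $\theta_t$ does. Since $\min\{1,\cdot\}$ is subadditive, removing the conditioning yields
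$$\Delta_t:=\mathbb E\,\mathrm{He}(Q_{\theta^*},Q_{\theta_t})\le162\,\mathbb E\min\Big\{1,\sum_{x\in S^*}g_{t,x}\Big\}.$$
Lemma 2 holds for all sets on every run, so it applies to the random set $S^*$. Together with Lemma 3 it gives
$$\frac1T\sum_t\Delta_t\le\frac{162}{\ln2}\cdot\frac kT\Big(\ln n+\frac{8\Gamma_{bT}}b\Big)\le\varepsilon .$$

The true and replayed experiments have the same marginal on $(\text{seed},\tau,\mathcal G_\tau,\theta^*,\theta_\tau)$. With the path appended, their squared Hellinger distance is the average of the conditional distances, which is at most $\varepsilon$. Passing to $(\theta^*,\text{output})$ cannot increase it.

Finally, for two laws $P,Q$ and a loss $\ell\in[0,1]$,
$$\big|\sqrt{\mathbb E_P\ell}-\sqrt{\mathbb E_Q\ell}\big|\le\big\|\sqrt\ell\,(\sqrt P-\sqrt Q)\big\|_2\le\sqrt{2\,\mathrm{He}(P,Q)}.$$
This proves Theorem 5. ∎

For the corollary, the choice of $b$ gives $b\ln n\le\Gamma+\ln n$ and $k\Gamma/b\le k\ln n+\Gamma$. So $\varepsilon\le\delta/2$ is reached within the stated budgets. Apply the theorem to the loss $\mathbf 1\{\rho>\alpha\}$. The replay's output $\hat\theta$ satisfies $\Pr[\rho(\hat\theta,\theta^*)>\alpha]\le4\delta$.

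For a fresh $\theta'\sim\pi_T$, the pair $(\hat\theta,\theta')$ has the law of $(\hat\theta,\theta^*)$. Hence $\Pr[\rho(\theta',\theta^*)>2\alpha]\le8\delta$. The pair $(\theta',\theta^*)$ has the law of $(\theta_T,\theta^*)$, which completes the proof. ∎

### A.5 Proof of Theorem 7

Fix an identifying tree of depth at most $k$, and let $S^*$ be the set it queries on $h^*$. Call a step a *hit* if $D\cap S^*\ne\emptyset$, and *light* if $Z\le k^{-1/2}$.

Given the past, $h,h',h^*$ are i.i.d. Unless all three are equal, their paths first part at a node whose query lies in $S^*$. There one of them takes a different branch from the other two. By symmetry it is $h$ or $h'$ with probability $2/3$. Therefore
$$\Pr[\text{hit}\mid\text{past}]\ge\tfrac23\Pr[h\ne h^*\mid\text{past}].\tag{3}$$
Each light hit doubles a weight in $S^*$, and each light step multiplies the total weight by $1+Z$. So, over any initial sequence of steps,
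$$\#\text{hits}\le\sqrt k\sum Z+k\Big(\log n+\frac1{\ln2}\sum_{\text{light}}Z\Big).\tag{4}$$
The first term bounds the number of steps that are not light.

**Part (a).** Condition on the past of step $t$. Let $u_x\le1/2$ be the posterior probability of the less likely label at $x$, so that $\Pr[x\in D]=2u_x(1-u_x)$. The binary entropy $\eta$ satisfies $\eta(u)\ge\max\{2u,\,u\log(1/u)\}$ for $u\le1/2$.

Let $e_t$ be the expected decrease of the posterior entropy in this step, in bits. Both queries are chosen independently of $h^*$ given the past. Hence
$$e_t\ge\max\{\mathbb E\,\eta(u_x),\ \mathbb E\,\eta(u_{x'})\},\qquad\mathbb E\sum_te_t\le H,$$
where $\eta(u_{x'})=0$ if there is no second query. In particular $\mathbb EZ\le e_t$.

Let $G=\{x:u_x>k^{-1/4}\}$. Outside $G$ we have $\eta(u_x)\ge\frac18\Pr[x\in D]\log k$, so $\mathbb E\,p(D\setminus G)\le8e_t/\log k$. For the points in $G$, the second query gives
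$$e_t\ge2k^{-1/4}\Pr[x'\in G]\ge2k^{1/4}\,\mathbb E\big[p(D\cap G)\mathbf 1\{\text{light}\}\big].$$
Since $\log k\le4k^{1/4}$, we obtain $\mathbb E[Z\mathbf 1\{\text{light}\}]\le10e_t/\log k$.

By (4), the expected number of hits is at most
$$\sqrt k\,H+k\log n+\frac{15kH}{\log k}\le k\Big(\log n+\frac{17H}{\log k}\Big).$$
Let $V_t$ be the set of consistent hypotheses at the start of step $t$. The error probability $\mathbb E[1-1/|V_t|]$ is nonincreasing in $t$. Summing (3) over $R$ steps proves (a).

**Part (b).** Consider one block of $R=\lceil72k\log n\rceil$ steps. Suppose it starts with consistent set $V'$, where $|V'|\ge2$. First take the target uniform in $V'$. Let $\tau\le R$ count the steps that start with $|V_t|>|V'|/2$.

The query $x$ alone removes $|V_t|\,\mathbb E[Z\mid\text{past}]$ hypotheses in expectation. Hence $\mathbb E\sum_{t\le\tau}Z\le2$. By (3), each of these steps is a hit with conditional probability at least $1/3$. Then (4) gives
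$$\mathbb E\tau\le3(2\sqrt k+k\log n+3k)\le18k\log n.$$
So the block fails to halve $V'$ with probability at most $1/4$.

Now fix all coins of the block, including those of $\mathrm{Train}$. If the block fails for one target, it fails for every target that gives the same answers, and these make up more than half of $V'$. Such coins therefore have probability at most $1/2$. For every fixed target, each block thus halves the consistent set with probability at least $1/2$. At most $2\lceil H\rceil$ blocks are needed in expectation. ∎

### A.6 The Upper Bound in Theorem 8

If $m<k^4$, apply Theorem 7(a), using $\log n\le H/\log k$ and $\log(km)\le5\log k$.

Let $m\ge k^4$ and put $\beta=m^{-1/4}$. We proceed in stages of exhaustive search, in the spirit of the subexponential algorithm of [5]. In a stage with consistent set $V'$, train $m$ models. Find a tree of depth at most $k$ that separates the distinct ones, and run it on the true labels. Such a tree exists because $V\in\mathcal C(k,H,n)$.

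There are at most $(2n+1)^k$ partial labelings of at most $k$ points. Consider one that is consistent with at least $\max\{2,\beta|V'|\}$ members of $V'$. Split these members in advance into two parts, each holding at least a third of them. Since $\log n\le k$, the sample meets all such parts except with probability
$$2(2n+1)^ke^{-\beta m/3}\le2e^{k(k+2)-k^3/3}\le e^{-k}.$$
Each leaf of the chosen tree contains at most one distinct sampled model. So, outside this failure event, the stage leaves either one hypothesis or fewer than $\beta|V'|$.

After $\lceil4H/\log m\rceil\le k$ stages only the target remains, with probability at least $1-ke^{-k}$. One more training run returns it. The number of labels is at most $k\lceil4H/\log m\rceil=O(k+kH/\log(km))$. ∎

## B Lower Bounds

We extend each learner arbitrarily, within its budgets, to histories that cannot occur.

### B.1 The Lower Bound in Theorem 8

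Put $\Lambda=\log(km)$. On a class of $k+1$ singletons, $L$ labels give success probability at most $(L+1)/(k+1)$. Thus $L_m=\Omega(k)$, and we may assume $H\ge10^4\Lambda$.

The construction stores the name of the target in one of many lockers. A few secret linear measurements determine which one. This resembles the cheat sheets of query complexity [22]. Here we must show that training runs do not reveal the measurements.

**Parameters.** Let $s$ be the largest integer with $2^s/s\le k/(104\Lambda)$. Then $9\le s\le\log k$. Set
$$q=2^s,\qquad r=\lceil26\Lambda/s\rceil,\qquad d=\lfloor H/(2s)\rfloor,\qquad L=\lfloor qd/100\rfloor .$$
We have $rq\le k/2$ and $H/4\le ds\le H/2$. Maximality of $s$ gives $q/s\ge k/(208\Lambda)$, so $qd\ge kH/(832\Lambda)$. It therefore suffices to defeat every learner with $L$ labels. Such a learner makes at most $m(L+1)\le mk^2$ training calls, and we let it make them at any time.

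**Instances.** Fix $B=4dq$ vectors $v_1,\dots,v_B\in\mathbb F_q^d$ such that every nonzero $z$ has $\langle v_i,z\rangle=0$ for at most a $q^{-1/2}$ fraction of the indices. Uniformly random vectors have this property with positive probability. Indeed, a given $z$ violates it with probability at most $(e/\sqrt q)^{B/\sqrt q}\le q^{-d\sqrt q}$.

Draw $J_1,\dots,J_r$ independently and uniformly from $[B]$. Draw a uniformly random function $\phi:\mathbb F_q^r\to[k^3]$. Define
$$\mathrm{key}(z)=\big(\langle v_{J_1},z\rangle,\dots,\langle v_{J_r},z\rangle\big),\qquad\mathrm{loc}(z)=\phi(\mathrm{key}(z)).$$
There is one hypothesis $h_z$ for each $z\in\mathbb F_q^d$. The pool has two kinds of points.

- A *hyperplane point* $(i,c)\in[B]\times\mathbb F_q$ has label $\mathbf 1\{\langle v_i,z\rangle=c\}$.
- A *locker point* $(a,j)\in[k^3]\times[ds]$ has as its label the $j$th bit of $z$ if $\mathrm{loc}(z)=a$, and $0$ otherwise.

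These are at most $k^4$ points, and we pad with constant ones. The hyperplane labels determine $z$, so there are $q^d\le2^H$ distinct hypotheses. A policy that knows $(J,\phi)$ reads the key with $rq$ queries and then reads $z$ with $ds$ more. Every instance thus lies in $\mathcal C(k,H,n)$.

**Lemma 10 (Hyperplane Queries).** *Suppose a decision tree makes at most $L$ hyperplane queries and outputs a list of at most $q^{d/3}$ vectors. The list contains a uniformly random target with probability at most $1/5$.*

*Proof.* Delete the queries whose answers follow from earlier positive answers. Every remaining positive answer lowers the dimension of the affine space defined by the positive answers. Let $j=\lceil d/3\rceil$, so that $j\le\min\{L,2d/3\}$ and
$$\sum_{i\le j}\binom Li\le(eL/j)^j\le(q/10)^j.$$
At most $(q/10)^j$ nodes are entered by a $j$th positive answer, and each is reached with probability at most $q^{-j}$. At most $(q/10)^j$ leaves have fewer than $j$ positive answers. Their lists together cover a fraction at most $(q/10)^jq^{d/3-d}\le10^{-j}$ of the space. The total is at most $2\cdot10^{-j}\le1/5$. ∎

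**Simulating training.** Given $\sigma$, list the vectors $z$ for which *some* value of $\mathrm{loc}(z)$ would make $h_z$ consistent with $\sigma$. This list does not depend on $\mathrm{loc}$. Go through it in uniformly random order, evaluating $\mathrm{loc}$. Return the first consistent hypothesis, or $\bot$ if there is none. This implements $\mathrm{Train}(\sigma)$ exactly.

**The null run.** Let $z^*$ be the target. In the *null run*, the simulation uses an independent, uniformly random function $\psi:\mathbb F_q^d\to[k^3]$ in place of $\mathrm{loc}$. Hyperplane queries are answered according to $z^*$, and locker queries are answered $0$. This run does not involve $J$.

Let $E$ be the set of vectors at which $\psi$ is evaluated. Each evaluation at a new vector ends the current training call with conditional probability at least $k^{-3}$. Hence $\mathbb E|E|\le mk^5$. Put $M=mk^6\le2^{6\Lambda}$ and consider four events.

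1. *$|E|>M$.* This has probability at most $1/k$.
2. *$z^*$ is the learner's output or one of the first $M$ elements of $E$.* Once $\psi$ and all coins are fixed, the null run is a tree of hyperplane queries. Since $M+1\le2^{H/12}\le q^{d/3}$, Lemma 10 bounds the probability by $1/5$.
3. *$z^*\notin E$ and the learner queries a point of locker $\psi(z^*)$.* When $z^*\notin E$, the value $\psi(z^*)$ is uniform given the run. The probability is at most $L/k^3\le1/k$.
4. *$|E|\le M$ and two distinct vectors of $E\cup\{z^*\}$ have the same key.* Since $J$ is independent of the run, the probability is at most $M^2q^{-r/2}\le2^{12\Lambda-13\Lambda}\le1/k$.

**Coupling.** Process the vectors of $E$ in the order of their first evaluation, followed by $z^*$ if it is not in $E$. When the key of the current vector $z$ is new, set $\phi(\mathrm{key}(z))=\psi(z)$. Fill in the remaining values of $\phi$ independently and uniformly.

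Given $J$, $z^*$ and the coins, each value assigned is fresh and uniform. So $\phi$ is a uniformly random function independent of them, as required.

Suppose none of the four events occurs. Then $\mathrm{loc}=\psi$ on $E\cup\{z^*\}$, and every locker query of the null run has true label $0$. The real run therefore coincides with the null run, and its output is wrong. Averaged over $(J,\phi)$, the success probability is at most $1/5+3/k<2/3$. Some instance therefore defeats the learner. ∎

### B.2 Proof of Theorem 9

Take $k$ disjoint blocks of $s=\lfloor n/k\rfloor$ points. A prior is specified by a set $J$ containing one point from each block. To draw a hypothesis, choose a block $i$ uniformly. Label its point of $J$ with $1$, and label its other points with $1$ independently with probability $1/L$. All other labels are $0$. The task is to name $i$.

Querying $J$ solves the task. Given $i$, each label has entropy at most $\ln(eL)/L$ nats. Hence $\Gamma_L\le\ln(ekL)$.

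Choose $J$ uniformly, and consider a learner with at most $N$ training calls. Run it with the true trainer but with every label query answered $0$. Let $A$ be the set it queries. Given $J$, this run is independent of the target. It equals the real run unless the target has a $1$ in $A$. Therefore
$$\frac23\le\Pr[\text{success}]\le\frac1k+\frac{\mathbb E|A\cap J|}k+L\cdot\frac1{kL},$$
which gives $\mathbb E|A\cap J|\ge k/2$.

Define a reference trainer that does not depend on $J$. On input $\sigma$, it chooses uniformly among $\bot$ and the $k$ blocks. If it chooses block $i$, it keeps the labels in $\sigma$, labels the other points of that block with $1$ independently with probability $1/L$, and labels the rest $0$.

The true posterior is a mixture over blocks. Each component differs from the corresponding reference component only in forcing at most one label to $1$. So every response is at most $(k+1)L$ times as likely under the true trainer as under the reference.

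Under the reference, $A$ is independent of $J$. Let $A_i$ be its part in block $i$, and put $\beta=s/L\ge\sqrt n/2$. Then
$$\mathbb E\,\beta^{|A\cap J|}\le\big((k+1)L\big)^N\,\mathbb E_{\rm ref}\prod_i\Big(1+\frac{\beta|A_i|}s\Big)\le e\,\big((k+1)L\big)^N .$$
Jensen's inequality gives $\frac k2\ln\beta\le1+N\ln((k+1)L)$, and the claim follows. ∎

### B.3 Proof of Theorem 1

Index the hypotheses by $\{0,1\}^k$, and include $k$ points that reveal the coordinates. For every set $A$ of at most $m$ hypotheses, including the empty set, add $4^k$ *decoys* that are labeled $1$ exactly by the members of $A$. Then $\log n=O(mk)$.

Let $L\le2^k/(4m)$. For any committee, each coordinate point has the same list of predictions as at least $4^k-L$ unlabeled decoys. So a round selects a coordinate point with probability at most $k/(4^k-L)$.

Consider the run that answers $0$ to every decoy and stops if a coordinate point is selected. It is independent of the target. If it does not stop, it agrees with the real run for all but at most $mL$ targets. The success probability is therefore at most
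$$\frac{mL+1}{2^k}+\frac{kL}{4^k-L}\le\frac14+\frac1{16}+\frac1{12}<\frac12 .\qquad∎$$

## C Discussion of Limitations & Future Work

The results treat a training run as a posterior draw. Stochastic gradient descent on a deep network is not known to have this property, and we report no experiments. Apart from Theorem 7(b), the guarantees are averages over the prior.

Theorem 8 is a worst-case statement at constant confidence, so an ensemble can still help on a particular instance. For noisy labels, Theorem 5 lacks the factor $\log k$ saved in Theorem 7, and we do not know whether it can be recovered. It also remains open whether one model per round gives the additive dependence on $\log n$ for every fixed target.
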